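# OPTIMAL STOCHASTIC OPTIMIZATION WITH BOUNDED GRADIENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Finding an ε-stationary point of a smooth nonconvex objective takes $\Theta(\Delta L\sigma^2\varepsilon^{-4})$ stochastic gradients in the noise-dominated regime, even when the noise is bounded. The hard objectives behind this result have gradients of order $\sqrt{\Delta L}$. If gradients are bounded by $G$, the resulting lower bound therefore stops growing once $\Delta L$ exceeds $G^2$. We determine the dependence on the initial gap $\Delta$ over its whole range. Up to universal constants, a gradient bound multiplies the dimension-free complexity by

$$\exp\left(-\Theta\left(\frac{\varepsilon}{G}\sqrt{\log\frac{\Delta L}{\varepsilon^2}}\right)\right).$$

The same factor applies to exact gradients and to variance reduction with bounded sample gradients. Thus the classical rates already hold for $G\asymp\varepsilon\sqrt{\log(\Delta L/\varepsilon^2)}$, and this threshold is sharp. Below it, a recursive extrapolation method is asymptotically faster than gradient descent, stochastic gradient descent, and SPIDER. The lower bounds allow randomization, adaptive sample reuse, and exact function values. They use a new chain built from the norms of coordinate tails.

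## 1 INTRODUCTION

Many analyses of stochastic methods assume that every sample gradient has norm at most $G$. Lipschitz losses, such as the logistic loss with bounded features, have this property. The assumption restricts both the noise and the population gradient. We study how much it lowers the cost of finding a stationary point.

The effect of restricting the noise is known. Anonymous (2027) shows that the $\varepsilon^{-4}$ and $\varepsilon^{-3}$ lower bounds of Arjevani et al. (2023) survive an almost-sure bound on the centered noise. Those constructions add up $T$ stages, each with slope of order ε, so the population gradient reaches order $\varepsilon\sqrt T$. Under a gradient bound they can use only $O(G^2/\varepsilon^2)$ stages, whereas the upper bounds pay for $Q=\Delta L/\varepsilon^2$. The ratio $\Delta L/G^2$ can be arbitrarily large. Xia & Yuan (2026) meet the same obstacle for function-value oracles and pose the optimal dependence on Δ as an open problem.

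We resolve the first-order question. The full rates persist for $Q$ up to $\exp(O(G^2/\varepsilon^2))$, an exponentially wider range. In particular, for all fixed $\Delta,L,G$ and sufficiently small ε, bounded sample gradients have complexity $\Theta(\Delta LG^2\varepsilon^{-4})$ with universal constants. Beyond that range, linear dependence on Δ is not optimal. A long descent path is almost straight at most scales, and on a Lipschitz objective an algorithm can skip straight portions. The optimal saving is exponential in $(\varepsilon/G)\sqrt{\log Q}$.

The models are in Section 2 and the results in Section 3. Section 4 outlines the arguments, and Section 5 compares them with earlier work. The appendices contain the full proofs.

## 2 Models and complexity criteria

The objective $F:\mathbb R^d\to\mathbb R$ has an $L$-Lipschitz gradient and satisfies

$$F(0)-\inf F\le\Delta,\qquad \sup_x\|\nabla F(x)\|\le G. \tag{1}$$

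Each sample ξ has a differentiable loss $f(\cdot;\xi)$ with unbiased gradient $g(\cdot;\xi)$. The noise $\zeta=g-\nabla F$ satisfies

$$\sup_x\|\zeta(x;\xi)\|\le\sigma\ \text{ almost surely},\qquad \mathbb E\|\zeta(x;\xi)-\zeta(y;\xi)\|^2\le H^2\|x-y\|^2. \tag{2}$$

We allow $H=\infty$, which removes the second condition.

We follow the access models of Anonymous (2027). In the *retained-sample* model, an evaluation uses a new or previously drawn sample at an adaptively chosen point. In the *$K$-point* model, a round evaluates one new sample at up to $K$ points chosen beforehand. Our lower bounds also reveal $F(x)$ and $f(x;\xi)$ at every evaluated point. Our algorithms use only stochastic gradients.

Let $N^\star$ be the least worst-case number of evaluations, or of rounds, with which a randomized algorithm guarantees $\mathbb E\|\nabla F(x_{\rm out})\|\le\varepsilon$ in every finite dimension. Queries and outputs are unrestricted. Write

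$$Q=\frac{\Delta L}{\varepsilon^2},\quad m=\frac{\sigma^2}{\varepsilon^2},\quad \gamma=\frac G\varepsilon,\quad \chi=\frac{\sqrt{\log Q}}{\gamma},\quad \mathcal N=Q+m+\min\left\{Qm,\frac{\Delta H\sigma}{\varepsilon^3}\right\}.$$

For $H=\infty$ the minimum is $Qm$. The letters $c,C$ denote positive universal constants that may change between occurrences.

## 3 Matching complexity bounds

Theorem 1 of Anonymous (2027) states that, for $Q\ge C$ and without a gradient bound, $N^\star=\Theta(\mathcal N)$. Its round statement needs $K\ge2$ when $H<\infty$. That result is the case $G=\infty$ of the following theorem.

**Theorem 1 (Lipschitz nonconvex objectives).** *Suppose $Q\ge C$ and $G\ge C\varepsilon$.*

*(a) For all $\sigma\ge0$ and $H\in[0,\infty]$,*

$$N^\star\ge c\,\mathcal N e^{-C\chi}.$$

*This holds for retained-sample evaluations and for $K$-point rounds with any finite $K$. In the hard instances, the noise of every sample is $H$-Lipschitz.*

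*(b) If $H=\infty$, or if $\log(1+m)\le\gamma^2$, then*

$$N^\star\le C\,\mathcal N e^{-c\chi}.$$

*The algorithm evaluates each sample once when $H=\infty$, and at no more than two preselected points otherwise.*

The condition in (b) holds whenever $\sigma\le2G$. Without it, the upper bound holds with $\mathcal N/(1+m)$ in place of $Q$ in the definition of χ. Some such qualification is necessary, because the estimation cost $m$ is not reduced by a gradient bound.

Under the hypothesis of (b), the theorem gives a sharp threshold:

$$N^\star=\Theta(\mathcal N)\quad\Longleftrightarrow\quad G=\Omega\big(\varepsilon\sqrt{\log Q}\big).$$

**Corollary 2 (Bounded sample gradients).** *Let $Q\ge C$ and $G\ge C\varepsilon$, and replace (2) by the almost-sure bound $\sup_x\|g(x;\xi)\|\le G$. Up to universal factors, the optimal complexity is*

$$\frac{\Delta LG^2}{\varepsilon^4}\,e^{-\Theta(\chi)}.$$

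*If every sample is also $L$-smooth, the optimal complexity for retained samples, or for rounds with $K\ge2$, is*

$$\left(\frac{\Delta LG}{\varepsilon^3}+\frac{G^2}{\varepsilon^2}\right)e^{-\Theta(\chi)}.$$

*Proof.* For the upper bounds, take $\sigma=2G$. With smooth samples we may take $H=L$, since centering does not increase a second moment. For the lower bounds, use population parameters $L/2,G/2$, noise radius $G/2$, and $H=\infty$ or $H=L/2$, respectively. □

Table 1: Complexity under a gradient bound, up to universal factors. The middle column follows from Appendix B.10 of Anonymous (2027).

| Oracle | Earlier lower bound | Optimal complexity |
|---|---|---|
| Exact gradients | $\min\{Q,\gamma^2\}$ | $Q\,e^{-\Theta(\chi)}$ |
| Bounded sample gradients | $\min\{Q\gamma^2,\gamma^4\}$ | $Q\gamma^2e^{-\Theta(\chi)}$ |
| Bounded gradients, smooth samples | $\min\{Q\gamma,\gamma^4\}+\gamma^2$ | $(Q\gamma+\gamma^2)e^{-\Theta(\chi)}$ |

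## 4 Proof ideas

### 4.1 A chain built from tail norms

For $a\in\mathbb R^T$, let $a_{>n}$ be $a$ with its first $n$ coordinates set to zero. The function

$$a\mapsto\min_{0\le n\le T}\{rn+\lambda\|a_{>n}\|\}$$

measures progress along a chain at price $r$ per coordinate. It ranges from $0$ to $rT$ and is λ-Lipschitz for every $T$.

Its weakness lies at ties. Tails whose norms belong to different dyadic scales are nearly orthogonal. If indices from $\log T$ scales are tied, smoothing leaves a gradient of norm only $\lambda/\sqrt{\log T}$.

We therefore integrate over prices $r=e^s$, with $s$ in an interval of length about $k$. This raises the residual slope to $\lambda k/\sqrt{\log T}$ and the height to order $Te^k$. Taking $k\asymp\sqrt{\log T}/\lambda$ produces the exponent χ. Integration also increases the Lipschitz constant, so we restore it by an infimal convolution. The main lemma shows that this operation creates no harmful ties.

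### 4.2 Bounded sample losses

The chain has a large gradient whenever some tail has norm between $1$ and $2$. Elsewhere there is a well-defined next coordinate. A single bounded term pulls on that coordinate along a hidden direction, and the noise acts only on this term. Each hidden direction then costs order $1+m$ samples.

### 4.3 Matching algorithms

After descending from $x$ to $y$, the algorithm tests $2y-x$. If the value there is low enough, it has doubled its displacement without more descent steps. Otherwise it continues to descend from $y$. Lipschitz continuity then forces the path to bend, and the parallelogram law converts the bend into a gain in a potential function. Repeating this at $J$ scales saves a factor $\exp(c\sqrt J/\gamma)$.

## 5 Relation to previous lower bounds

The closest work is Anonymous (2027), which builds on Carmon et al. (2020) and Arjevani et al. (2023). Its Appendix B.10 bounds the population gradient of a $T$-stage instance by $544\varepsilon\sqrt T$. We take three ideas from it: a separate hidden direction in each block, a loss that is affine in that direction before it is found, and an entropy comparison that tolerates exact values. The chain is different, and it is the source of the improvement.

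For function-value oracles with Lipschitz samples, Xia & Yuan (2026) obtain linear dependence on Δ when $Q\le\gamma^{2p}$, with constants depending on the fixed integer $p$. For arbitrary gaps their bound grows logarithmically. Zhang et al. (2026) obtain linear dependence on Euclidean balls, where the gap is measured within the ball. Zhou et al. (2026) prove the $\varepsilon^{-2}$ bound in fixed dimension, without a gradient bound.

Our descent subroutine is normalized SPIDER (Fang et al., 2018). The trial point $2y-x$ is the pattern move of Hooke & Jeeves (1961). The principle that a curve of finite length is nearly straight at most scales is classical (Jones, 1990). The smoothing follows Lasry & Lions (1986).

## 6 Discussion

A gradient bound leaves the classical rates unchanged unless the normalized gap is exponential in $G^2/\varepsilon^2$. Past that point it helps by an unbounded but subpolynomial factor. The algorithm therefore serves mainly to show that the lower bound has the right form. We do not determine the constant in the exponent or optimize the dimension of the hard instances.

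## REFERENCES

Anonymous. Optimal stochastic optimization with bounded gradient noise. Under review at ICLR, 2027.

Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 199:165–214, 2023.

Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 184:71–120, 2020.

C. Fang, C. J. Li, Z. Lin, and T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*, 2018.

R. Hooke and T. A. Jeeves. "Direct search" solution of numerical and statistical problems. *Journal of the ACM*, 8:212–229, 1961.

P. W. Jones. Rectifiable sets and the traveling salesman problem. *Inventiones Mathematicae*, 102:1–15, 1990.

J.-M. Lasry and P.-L. Lions. A remark on regularization in Hilbert spaces. *Israel Journal of Mathematics*, 55:257–266, 1986.

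Y. Xia and X.-T. Yuan. On global joint lower bounds in zeroth-order nonconvex optimization. arXiv:2610.19652, 2026.

H. Zhang, W. Wu, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, and Z. Lin. Joint lower bounds for zeroth-order nonconvex optimization on Euclidean balls. arXiv:2610.00275, 2026.

H. Zhou, C. Liu, and T. Suzuki. Gradient descent is optimal for nonconvex optimization when $d\ge7$. arXiv:2612.39689, 2026.

## A INFORMATION BOUNDS

Let $\mathcal Z_\varsigma$ be the law of $N(0,\varsigma^2I_D/D)$ conditioned on having norm at most $2\varsigma$. It has mean zero. The next lemma is a Gaussian version of Lemmas 9 and 12 of Anonymous (2027).

**Lemma 3 (Finding a hidden direction).** *Fix $\varsigma\ge0$ and integers $M\ge1$ and $0\le b\le\varsigma^2/256$. Let θ be uniform on $\mathbb S^{D-1}$. A procedure receives independent side information and $b$ vectors $\theta+Z$, with independent $Z\sim\mathcal Z_\varsigma$. It adaptively chooses at most $M$ vectors of norm at most one and observes their exact inner products with θ.*

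*The probability that some inner product exceeds $1/4$ is at most $1/8+o(1)$, and is $o(1)$ if $b=0$. Here $D\to\infty$, uniformly over procedures.*

*Proof.* First let $b=0$. Orthonormalize the chosen vectors in order, and pad the list to length $M$. Given the coordinates already observed, the remainder of θ is uniform on a sphere in the orthogonal complement. Hence the $M$ coordinates have the same law as in a fixed basis. Their squared sum is distributed as $X/(X+Y)$, with independent $X\sim\chi^2_M$ and $Y\sim\chi^2_{D-M}$. For large $D$, the probability in question is therefore at most

$$\mathbb P(15X>Y)\le\mathbb E e^{(15X-Y)/60}=2^{M/2}(31/30)^{-(D-M)/2}\le e^{-D/64}.$$

Now let $b\ge1$. Removing the conditioning changes probabilities by at most $b\,\mathbb P(\chi_D^2>4D)=o(1)$. Compare the resulting Gaussian experiment with one in which the $b$ vectors have mean zero. The joint laws of θ and the data have relative entropy $bD/(2\varsigma^2)\le D/512$. The first paragraph applies to the reference experiment. By binary data processing, the probability π in the Gaussian experiment satisfies $\pi D/64\le D/512+\log2$. □

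## B LIPSCHITZ OBJECTIVES AND THEIR SAMPLE LOSSES

Vector inequalities are coordinatewise.

### B.1 The chain

Fix an integer $T\ge1$ and $\Gamma\ge1$. Put

$$\lambda=\Gamma/1000,\qquad k=\sqrt{1+\log T}/\Gamma,\qquad I=[3,k+5].$$

Let $h(v)=\|v\|^2/2$ for $\|v\|\le\Gamma$, and $h(v)=\Gamma\|v\|-\Gamma^2/2$ otherwise. On $\mathbb R^T$ define

$$W_s(a)=\min_{0\le n\le T}\{e^sn+\lambda\|a_{>n}\|\},\qquad W(a)=\int_IW_s(a)\,ds,$$

$$V(w)=\min_a\{W(a)+h(w-a)\},\qquad U(u)=\max_w\{V(w)-\|w-u\|^2\}.$$

The minimizers defining $V(w)$ form a nonempty compact set. If $w\ge0$, each satisfies $0\le a\le w$. Indeed, clipping any other point to this box does not increase $W$ and strictly decreases $h(w-a)$. In particular, $\nabla h(w-a)\ge0$.

**Lemma 4 (A common ascent direction).** *Suppose $w\ge0$ and $\|w_{>n_\circ}\|\in[1/2,3]$ for some $n_\circ$. There is a unit vector $d$ such that $\langle\nabla h(w-a),d\rangle\ge c$ for every minimizer $a$ defining $V(w)$.*

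*Proof.* Write $\rho_n=\|w_{>n}\|$, and let $t_n=w_{>n}/\rho_n$ when $\rho_n>0$. These unit tails satisfy

$$\langle t_n,t_{n'}\rangle=\frac{\min\{\rho_n,\rho_{n'}\}}{\max\{\rho_n,\rho_{n'}\}}. \tag{3}$$

For a minimizer $a$, set

$$\tau=\|w-a\|,\qquad \vartheta=\min\{1,\Gamma/\tau\},\qquad p=\nabla h(w-a)=\vartheta(w-a),$$

with $\vartheta=1$ if $\tau=0$. Let $n(s)$ and $n^*(s)$ be the smallest indices attaining $W_s(a)$ and $W_s(w)$. Put $y(s)=\rho_{n(s)}$ and $y^*(s)=\rho_{n^*(s)}$. For $Y>0$, define

$$v(Y)=\lambda\int_{\{y\ge Y\}}t_{n(s)}\,ds,\qquad v^*(Y)=\lambda\int_{\{y^*\ge Y\}}t_{n^*(s)}\,ds.$$

The starred quantities do not depend on $a$.

We will find at most five nonnegative unit vectors, depending only on $w$, such that each $p$ has inner product at least $c$ with one of them. Since $p\ge0$, their normalized sum proves the lemma.

*Step 1: the gradient dominates its large tails.* If $a_{>i-1}\ne0$, freeze the indices $n(s)$ and differentiate in $a_i$. Minimality gives

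$$p_i=\lambda a_i\int_{\{n(s)<i\}}\frac{ds}{\|a_{>n(s)}\|}. \tag{4}$$

For a measurable set $B\subset\{y>0\}$, let $\omega_i=\lambda\int_{B\cap\{n(s)<i\}}ds/y(s)$. Then $p_i\ge\omega_ia_i$, by (4) if $a_i>0$ and trivially otherwise. Adding $p_i=\vartheta(w_i-a_i)$ yields

$$2p_i\ge\min\{\vartheta,\omega_i\}\,w_i. \tag{5}$$

Take $B=\{y\ge Y\}$ with $Y\ge2\tau$. If $B$ is nonempty, let $\bar n$ be the largest value of $n(s)$ on it. For $i>\bar n$ we have $\omega_i=\omega_T$, so

$$\vartheta\tau=\|p\|\ge\omega_T\|a_{>\bar n}\|\ge\omega_TY/2.$$

Thus $\omega_i\le\omega_T\le\vartheta$ for all $i$. Since $v(Y)_i=\omega_iw_i$, we obtain

$$2p\ge v(Y)\qquad(Y\ge2\tau). \tag{6}$$

*Step 2: the selected scales are stable.* Because $\rho_n-\tau\le\|a_{>n}\|\le\rho_n$, both $n(s)$ and $n^*(s)$ minimize $e^sn+\lambda\rho_n$ to within $\lambda\tau$. Suppose $n$ has this property at $s$, and $n'$ has it at $s'>s$. Divide the two comparison inequalities by $e^s$ and $e^{s'}$ and add them. The result is

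$$(\rho_n-\rho_{n'})\tanh\frac{s'-s}2\le\tau. \tag{7}$$

Let $E$ be the set where $\max\{y,y^*\}\ge8\tau$ and $\max\{y,y^*\}>4\min\{y,y^*\}$. It is empty if $\tau=0$. Otherwise, at each point of $E$ there is an integer $j\ge2$ such that one of $y,y^*$ is at least $2^{j+1}\tau$ and the other is at most $2^j\tau$.

Fix $j$ and which of the two is larger. If $s<s'$ are two such points, apply (7) to the larger tail at $s$ and the smaller tail at $s'$. This gives $s'-s\le2\operatorname{artanh}(2^{-j})\le3\cdot2^{-j}$. Summing over $j$ and both choices gives $|E|\le3$.

Now let $Y\ge8\tau$. Outside $E$, whenever either of $y,y^*$ is at least $Y$, they agree within a factor four. By (3), exchanging $t_{n(s)}$ and $t_{n^*(s)}$ then changes an inner product with any unit tail by at most that factor. The set $E$ contributes a vector of norm at most $3\lambda$. Expanding the squared norm as a double integral gives

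$$\|v(Y)\|\le3\lambda+4\|v^*(Y/4)\|. \tag{8}$$

The same comparison, together with (6), gives

$$2\langle p,v^*(Y)\rangle\ge\langle v(Y/4),v^*(Y)\rangle\ge\tfrac14\|v^*(Y)\|\big(\|v^*(Y)\|-3\lambda\big). \tag{9}$$

*Step 3: a distant minimizer forces a large starred vector.* We claim that

$$\tau>\Gamma\quad\Longrightarrow\quad\|v^*(\tau/4)\|\ge15\lambda. \tag{10}$$

Let $n_0$ be the first index with $\rho_{n_0}<\tau/4$, and consider the competitor $a'=w-w_{>n_0}$. We have $h(w-a)\ge\Gamma\tau/2$ and $h(w-a')\le\Gamma\tau/4$. Minimality of $a$ implies

$$\Gamma\tau/4\le\int_I\big(W_s(a')-W_s(a)\big)\,ds. \tag{11}$$

First consider the set $\{y^*<\tau/4\}$, and let $s_0$ be its supremum if it is nonempty. On this set $n^*(s)\ge n_0$, so optimality gives $e^s(n_0-n)\le\lambda\rho_n$ for every $n$. This inequality passes to $s_0$. Taking $n=n(s)$, we find

$$W_s(a')-W_s(a)\le e^s(n_0-n)-\lambda(\rho_n-\tau)_+\le\lambda\big[e^{s-s_0}\rho_n-(\rho_n-\tau)_+\big]\le\lambda\tau e^{s-s_0}.$$

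This set contributes at most $\lambda\tau$ to (11).

On the remaining set, use $W_s(a')\le W_s(w)$ to get

$$W_s(a')-W_s(a)\le\lambda\big(y(s)-\|a_{>n(s)}\|\big).$$

Where $y\ge8\tau$, this is at most $\lambda\langle t_{n(s)},w-a\rangle$. By (8), the contribution is at most $\tau(3\lambda+4\|v^*(\tau/4)\|)$.

Where $y<8\tau$, the integrand is at most $\lambda\tau$. Outside $E$, these points satisfy $\tau/4\le y^*\le32\tau$. By (3), their starred tails have pairwise inner products at least $1/128$. Their measure is therefore at most $12\|v^*(\tau/4)\|/\lambda$. Including $E$, the contribution is at most $\tau(3\lambda+12\|v^*(\tau/4)\|)$.

Together these bounds give $250\lambda\le7\lambda+16\|v^*(\tau/4)\|$, proving (10).

*Step 4: minimizers with $\tau>\Gamma$.* If there are any, let $\bar\tau$ be the largest τ among them. By (10), $\|v^*(\bar\tau/4)\|\ge15\lambda$. When $\tau\le\bar\tau/32$, (9) shows that $p$ has inner product at least λ with the unit vector along $v^*(\bar\tau/4)$.

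Suppose instead that $\tau>\bar\tau/32$. Let $n_1$ be the first index with $\rho_{n_1}<32\bar\tau$, and recall that $\|p\|=\Gamma$. If $\|p_{>n_1}\|\ge\Gamma/2$, then $w\ge(\tau/\Gamma)p$ gives

$$\langle p,t_{n_1}\rangle\ge\frac{\tau\Gamma/4}{32\bar\tau}\ge\frac\Gamma{4096}.$$

Otherwise the first $n_1$ coordinates of $p$ have norm at least $\Gamma/2$. On these coordinates, (4) gives $p_i\le2v(32\bar\tau)_i$, so $\|v(32\bar\tau)\|\ge250\lambda$. By (8), $\|v^*(8\bar\tau)\|\ge61\lambda$. By (9), $p$ has inner product at least λ with the unit vector along $v^*(8\bar\tau)$.

*Step 5: minimizers with $\tau\le\Gamma$.* Here $\vartheta=1$. Setting $a_{>n_\circ}$ to zero increases $h(w-a)$ by at most $9/2$. It increases no $W_s$, and it decreases $W_s$ by at least $e^3$ whenever $n(s)>n_\circ$. Hence $\{n(s)>n_\circ\}$ has measure less than one.

If $B=\{n(s)\le n_\circ,\ y(s)<2\Gamma\}$ has measure at least one, then $\omega_i\ge1/2000$ for $i>n_\circ$. By (5), $\langle p,t_{n_\circ}\rangle\ge1/8000$.

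Otherwise $\{y\ge2\Gamma\}$ has measure at least $k$. Since $\lambda\|a_{>n(s)}\|\le e^sT$, we always have $y\le\Gamma+1000e^{k+5}T$. Cover the range from $2\Gamma$ to this bound by $M\le C(1+\log T)$ dyadic intervals. For each interval containing some $\rho_n$, choose one such $t_n$, and let $d_0$ be their sum.

By (3), $\|d_0\|^2\le5M$, and $\langle t_{n(s)},d_0\rangle\ge1/2$ wherever $y\ge2\Gamma$. Thus (6) gives

$$\frac{\langle p,d_0\rangle}{\|d_0\|}\ge\frac{\lambda k}{4\sqrt{5M}}\ge c.$$

Steps 4 and 5 supply the five directions. □

**Lemma 5 (Lipschitz chain).** *The function $U$ is even in each coordinate and satisfies*

$$0\le U\le e^{k+5}T,\qquad \|\nabla U\|\le\Gamma,\qquad \operatorname{Lip}(\nabla U)\le6.$$

*For $u\ge0$ we have $0\le\partial_iU(u)\le6u_i$. If also $\|u_{>n}\|\in[1,2]$ for some $n$, then $\|\nabla U(u)\|\ge c$.*

*Proof.* Evenness and the range bound pass from $W$ to $V$ and $U$. The Γ-Lipschitz property passes from $h$ to $V$ and $U$.

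The function $V-\|\cdot\|^2/2$ is an infimum of concave functions. The objective defining $U(u)$ is therefore 1-strongly concave. Its unique maximizer $w$ is 2-Lipschitz in $u$, and $\nabla U(u)=2(w-u)$. This proves the smoothness bound. By evenness, $\partial_iU=0$ at $u_i=0$, so $|\partial_iU|\le6|u_i|$.

If $u\ge0$, evenness and uniqueness give $w\ge0$. Optimality of $w$ and Danskin's formula imply, for every direction $d$,

$$\langle\nabla U(u),d\rangle\ge V'(w;d)=\min_a\langle\nabla h(w-a),d\rangle,$$

where $a$ ranges over the minimizers. Coordinate directions give $\nabla U(u)\ge0$. For the last assertion, either $\|\nabla U(u)\|\ge1$, or $\|w-u\|\le1/2$ and Lemma 4 applies. □

### B.2 Radial encoding and a stationarity certificate

For $x\in\mathbb R^D$ and a unit vector θ, put

$$r=\sqrt{1+\|x\|^2},\quad \hat x=x/r,\quad z=\langle\theta,\hat x\rangle,\quad q=r\phi(z),\quad \phi(z)=(z-\tfrac14)_+^2-\tfrac1{16}.$$

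Then

$$\nabla z=(\theta-z\hat x)/r,\qquad \nabla q=\phi(z)\hat x+\phi'(z)(\theta-z\hat x).$$

The map $x\mapsto\hat x$ has first derivative of norm at most $1/r$ and bounded second derivative. Hence $|q|\le r$, $\|\nabla q\|\le C$, and $\|\nabla^2q\|\le C/r$ almost everywhere.

**Lemma 6 (One block).** *Let $t\in[0,1]$. If $t=1$ or $|q|\ge1$, then $\|\nabla q+t\nabla z\|\ge1/32$.*

*Proof.* Let $v=\nabla q+t\nabla z$ and $\beta=\phi'+t/r\ge0$. We have

$$\langle v,\theta\rangle=z\phi+\beta(1-z^2),\qquad \langle v,\hat x\rangle=\phi(1-r^{-2})+\beta z/r^2.$$

For $z\ge3/4$, the first expression is at least $9/64$. For $1/3\le z\le3/4$, it is at least $-1/32+7/96>1/32$.

Let $z<1/3$, so that $-1/16\le\phi\le-1/18$. If $r\ge4$, then $\beta\le5/12$ and $-\langle v,\hat x\rangle\ge15/288-5/576>1/32$. If $r<4$, then $|q|<1$, so $t=1$ and $\beta\ge1/4$. The first expression is then at least $2/9-1/48$ for $z\ge0$, and at least $|z|/18+(1-z^2)/4\ge1/18$ for $z<0$. □

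Take $T$ blocks $x_i\in\mathbb R^D$ with independent uniform directions $\theta_i$, and define $z_i,q_i$ as above. Set

$$u_i=(q_i-1)_+,\qquad \nu_i=(-q_i-1)_+,\qquad R_i=\sum_{j\ge i}u_j^2,\qquad R_0=\infty.$$

Fix a smooth cutoff ψ with values in $[0,1]$, equal to one on $[-\infty,1]$ and zero on $[2,\infty)$. Define the gates

$$A_i=\psi(\|\nu\|^2)\,\psi(R_i)\,\psi(5-R_{i-1}).$$

For a sufficiently small universal $\delta>0$, let

$$F=\sqrt{1+\|\nu\|^2}-U(u)-\delta\sum_{i=1}^TA_i\,(q_i+z_i),\qquad f(\cdot;\xi)=F-\delta\sum_{i=1}^TA_i\langle Z_i,\hat x_i\rangle. \tag{12}$$

A sample $\xi=(Z_1,\dots,Z_T)$ has independent entries with law $\mathcal Z_\varsigma$.

**Lemma 7 (Analytic bounds).** *The losses (12) and their gradients are unbiased. For universal $C_0,c_0>0$,*

$$F(0)-\inf F\le C_0Te^k,\qquad \|\nabla F\|\le C_0\Gamma,\qquad \operatorname{Lip}(\nabla F)\le C_0.$$

*Every sample satisfies $\|\zeta\|\le C_0\varsigma$ and $\operatorname{Lip}(\zeta)\le C_0\varsigma$. Moreover, $z_T\le1/4$ implies $\|\nabla F\|\ge c_0$.*

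*Proof.* Let $F_0=\sqrt{1+\|\nu\|^2}-U(u)$. Since $\partial_iU=0$ at $u_i=0$,

$$\nabla_qF_0=-\frac{\nu}{\sqrt{1+\|\nu\|^2}}-\nabla U(u). \tag{13}$$

This map is 7-Lipschitz and has norm at most $1+\Gamma$. Its $i$th entry is nonpositive, has magnitude at most $6|q_i|$, and vanishes unless $|q_i|>1$. In the Hessian with respect to $x$, the extra composition term is block diagonal, with blocks of norm at most $6|q_i|\cdot C/r_i\le C$. Thus $F_0$ is $C$-smooth and $C\Gamma$-Lipschitz.

The gates have disjoint closed supports because $R_i$ is nonincreasing. Wherever a cutoff factor varies, the squared norm in its argument is at most four. Hence the gates have uniformly bounded first and second derivatives, the latter almost everywhere. On the support of $A_i$ we have $|q_i|\le3$.

The product rule now bounds the value, gradient, and Hessian of the two sums in (12) by $C$ and $C\varsigma$, respectively. All gradients are locally Lipschitz, so the Hessian bounds give global Lipschitz bounds. Unbiasedness follows from $\mathbb EZ_i=0$, and the gap bound follows from Lemma 5.

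Suppose $z_T\le1/4$, so that $R_T=0$. If $\|\nu\|\ge1$ or some $R_i\in[1,4]$, then (13) and Lemma 5 give $\|\nabla_qF_0\|\ge c$. Lemma 6 with $t=0$ gives $\|\nabla F_0\|\ge c/32$. Choose δ so that the remaining term of $F$ changes this by at most half.

Otherwise let $i$ be the first index with $R_i<1$. Near $x$, we have $A_i=1$ and all other gates vanish. The gradient in block $i$ is

$$-(\kappa+\delta)\nabla q_i-\delta\nabla z_i,\qquad \kappa=-\partial_{q_i}F_0\ge0.$$

Here $\kappa=0$ unless $|q_i|>1$. Lemma 6 with $t=\delta/(\kappa+\delta)$ bounds its norm below by $\delta/32$. □

### B.3 Counting rounds

The next lemma covers both access models. A round may use one new or retained sample at up to $K$ preselected points, and it returns $f$, $\nabla f$, and $F$.

**Lemma 8.** *If $N\le T(1+\varsigma^2)/514$ and $D$ is large enough, every $N$-round algorithm has $z_T(x_{\rm out})\le1/4$ with probability at least $1/2$.*

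*Proof.* Treat the output as round $N+1$. Let $\tau_i$ be the first round containing a point with $z_i>1/4$, with $\tau_i=\infty$ if there is none. Put $\tau_0=1$.

Fix $i$. At a point with $z_i\le1/4$, neither $q_i$ nor its gradient depends on $\theta_i$. The response depends on $\theta_i$ only through the measurement $z_i$ and the term $A_i\langle\theta_i+Z_i,\hat x_i\rangle$. For $i\ge2$, the gate $A_i$ vanishes near every point with $z_{i-1}\le1/4$, because there $R_{i-1}=R_i$. Thus no vector $\theta_i+Z_i$ is needed before round $\tau_{i-1}$.

Give a simulator the algorithm's seed and all directions and noise vectors of the other blocks. It measures $z_i$ at every selected point. It stops after measuring the points of round $\min\{\tau_i,\tau_{i-1}+b,N+1\}$. It needs at most $b$ independent vectors $\theta_i+Z_i$, assigning one to each sample when first required and storing it for reuse.

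Apply Lemma 3 with $M=NK+1$, first with no observations and then with $b=\lfloor\varsigma^2/256\rfloor$. We obtain

$$\mathbb P(\tau_i\le\min\{\tau_{i-1},N+1\})=o(1),\qquad \mathbb P(\tau_i\le\min\{\tau_{i-1}+b,N+1\})\le\tfrac18+o(1).$$

Outside an event of probability $o(1)$, the inequality $\tau_T\le N+1$ therefore forces $\tau_0<\tau_1<\dots<\tau_T$. Since $N\le T(b+1)/2$, at least $T/2$ of the increments are then at most $b$. By Markov's inequality, this has probability at most $1/4+o(1)$. □

### B.4 Parameter choices

*Proof of Theorem 1(a).* Put $\varepsilon_1=4\varepsilon/c_0$ and $\Gamma=G/(C_0\varepsilon_1)\ge1$. For $1\le T\le Q$ we have $k\le C_1\chi$, with $C_1$ universal. Replace $f(x;\xi)$ by $\varepsilon_1\ell f(x/\ell;\xi)$, where

$$\ell=\frac{\Delta e^{-C_1\chi}}{C_0T\varepsilon_1}.$$

By Lemma 7, the rescaled objective satisfies (1). For a small universal $c_1\le1$, it is $L$-smooth and satisfies (2) samplewise whenever

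$$T\le c_1Qe^{-C_1\chi},\qquad \varsigma\le c_1\sqrt m,\qquad \varsigma T\le c_1\frac{\Delta H}{\varepsilon^2}e^{-C_1\chi}.$$

With the budget in Lemma 8, the expected output gradient is at least $2\varepsilon$. Averaging over the directions fixes one failing instance. Hence $N^\star\ge cT(1+\varsigma^2)$. Taking first $\varsigma=0$ and then, if $\sigma>0$, $\varsigma=c_1\sqrt m$ gives

$$N^\star\ge c\left\lfloor c_1Qe^{-C_1\chi}\right\rfloor,\qquad N^\star\ge cm\left\lfloor c_1e^{-C_1\chi}\min\left\{Q,\frac{\Delta H}{\sigma\varepsilon}\right\}\right\rfloor. \tag{14}$$

It remains to prove $N^\star\ge c(1+m)$. In one block, take

$$f(x;Z)=2\sqrt{1+\|x\|^2}-\langle\theta+Z,x\rangle,\qquad \varsigma=\sqrt m/16,$$

and rescale with $\varepsilon_1=8\varepsilon$ and $\ell=16\varepsilon/L$. The population objective is $L$-smooth, has gap at most $256\varepsilon^2/L\le\Delta$, and has gradient norm at most $24\varepsilon\le G$. The noise is constant in $x$ and has norm at most σ.

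Before rescaling, the population gradient is $2\hat x-\theta$, which has norm at least $1/2$ if $z\le1/4$. By Lemma 3, any budget of at most $\lfloor\varsigma^2/256\rfloor$ rounds, including zero, leaves expected gradient at least $2\varepsilon$. Thus $N^\star\ge c(1+m)$. Adding this bound to (14) absorbs the floors and proves the claim. □

## C ALGORITHMS AND MATCHING UPPER BOUNDS

### C.1 Recursive extrapolation

Let Φ be Λ-Lipschitz, with $\Lambda\ge1$, and suppose $\Phi(0)-\inf\Phi<2^J$ for an integer $J\ge1$. Assume a subroutine $\mathrm{Step}(x)$ that either halts the whole algorithm or returns $y$ with

$$\|y-x\|\le1,\qquad \Phi(x)-\Phi(y)\ge4. \tag{15}$$

Put

$$\alpha=\frac1{7\Lambda\sqrt J},\qquad \mu_j=(1+\alpha)^j,\qquad a_j=2-\frac jJ.$$

Let $\mathrm{Descend}_0=\mathrm{Step}$. For $t=2^j$, define $\mathrm{Descend}_{j+1}(x)$ as follows.

1. Run $y=\mathrm{Descend}_j(x)$. Let $v_1=(y-x)/t$, and let $tp_1$ be the number of Step calls it made.
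2. Set $z=2y-x$, and estimate $(\Phi(x)-\Phi(z))/(2t)$ to within α.
3. If the estimate is at least $a_{j+1}+\|v_1\|^2+\mu_{j+1}p_1^2/4+\alpha$, return $z$. Otherwise return $\mathrm{Descend}_j(y)$.

**Lemma 9 (Extrapolation).** *The call $\mathrm{Descend}_J(0)$ uses at most $2^J$ estimates. It is halted by one of the first*

$$n_*=1+\left\lfloor4\cdot2^Je^{-\sqrt J/(21\Lambda)}\right\rfloor$$

*Step calls.*

*Proof.* Suppose a level-$j$ call moves from $x$ to $x+2^jv$ using $2^jp$ Step calls. We prove by induction that $\|v\|\le1$ and

$$\Phi(x)-\Phi(x+2^jv)\ge2^j\big(a_j+\|v\|^2+\mu_jp^2\big). \tag{16}$$

The norm bound is immediate. At level zero, (16) follows from (15). At level $j+1$, an accepted extrapolation satisfies (16) by the test.

Suppose the extrapolation is rejected, and the second call returns $y'$ with parameters $v_2,p_2$. Write

$$v=\frac{v_1+v_2}2,\quad p=\frac{p_1+p_2}2,\quad B=\frac{\|v_1-v_2\|}2,\quad \eta=\frac{p_1-p_2}2,\quad Y=\mu_jp^2.$$

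Adding the two induction hypotheses and using the parallelogram law gives

$$\frac{\Phi(x)-\Phi(y')}{2t}\ge a_j+\|v\|^2+B^2+Y+\mu_j\eta^2. \tag{17}$$

It suffices to show that $\alpha Y\le1/J+B^2+\mu_j\eta^2$. This holds if $|\eta|\ge p/2$, since $\alpha\le1/4$.

Otherwise $p_1\le3p/2$, so $\mu_{j+1}p_1^2/4\le3Y/4$. We also have $\|z-y'\|=2tB$ and $\|v_1\|^2\le\|v\|^2+2B$. Combining (17), Lipschitz continuity, and the rejection gives

$$a_j+\|v\|^2+Y-\Lambda B\le\frac{\Phi(x)-\Phi(z)}{2t}\le a_{j+1}+\|v\|^2+2B+\tfrac34Y+2\alpha.$$

Hence $Y\le12\Lambda B+8\alpha$, and

$$\alpha Y\le B^2+36\alpha^2\Lambda^2+8\alpha^2\le B^2+1/J.$$

This proves (16).

A completed level-$J$ call would decrease Φ by at least $2^J$, which is impossible. Some Step call must therefore halt. When that call begins, all earlier Step calls belong to completed first halves on the recursion stack, with at most one at each level $j<J$. These halves form a descending path from $0$, so each decreases Φ by less than $2^J$.

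By (16), the half at level $j$ used at most $2^{(J+j)/2}\mu_j^{-1/2}$ calls. The total is at most

$$2^J\mu_J^{-1/2}\sum_{l\ge1}\left(\frac{1+\alpha}2\right)^{l/2}\le4\cdot2^Je^{-\alpha J/3}.$$

Finally, there is at most one estimate per internal node of the recursion tree. □

### C.2 A stochastic descent trial

**Lemma 10.** *Given $x$ and $\ell>0$, let $n=\lceil16L\ell/\varepsilon\rceil$. Using*

$$O\big(n+m+\min\{nm,\ell H\sigma/\varepsilon^2\}\big)$$

*evaluations, one can produce points $\tilde x,y$ with $\|y-x\|\le\ell$ such that, with probability at least $3/8$,*

$$\|\nabla F(\tilde x)\|\le\varepsilon/4\qquad\text{or}\qquad F(x)-F(y)\ge\ell\varepsilon/16. \tag{18}$$

*Proof.* Put $h=\ell/n$. Starting from $x_0=x$, take $n$ steps $x_{t+1}=x_t-hv_t/\|v_t\|$, with no move if $v_t=0$. We construct $v_t$ so that $e_t=v_t-\nabla F(x_t)$ satisfies $\mathbb E\|e_t\|\le\varepsilon/256$.

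If $m\le1$ or $Hh\ge\sigma$, use a fresh batch of size $O(1+m)$ at every step. Otherwise use such a batch once every $q=\min\{n,\lfloor\sigma/(Hh)\rfloor\}$ steps, with $q=n$ if $H=0$. Between these resets, add to $v_{t-1}$ the average of $b$ fresh differences $g(x_t;\xi)-g(x_{t-1};\xi)$.

The added errors are martingale differences with total variance at most $qH^2h^2/b$. Thus $b=1+\lceil CqH^2h^2/\varepsilon^2\rceil$ suffices. Both schedules have the stated cost.

Smoothness gives

$$F(x_t)-F(x_{t+1})\ge h\big(\|\nabla F(x_t)\|-2\|e_t\|-\varepsilon/32\big).$$

Let $y=x_n$, and let $\tilde x$ be uniform among $x_0,\dots,x_{n-1}$. With probability at least $3/4$, the average of $\|e_t\|$ is at most $\varepsilon/64$. On this event, either the decrease in (18) holds or the average gradient norm is at most $\varepsilon/8$. In the latter case, $\|\nabla F(\tilde x)\|\le\varepsilon/4$ with conditional probability at least $1/2$. □

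### C.3 Tests and the total budget

*Proof of Theorem 1(b).* Let $S=\mathcal N/(1+m)\ge1$. We prove, for all σ and $H$, that

$$N^\star\le C\mathcal N\exp\big(-c\sqrt{\log S}/\gamma\big). \tag{19}$$

Fix a large universal $C_2$. If $\log S\le C_2\gamma^2$, the $O(\mathcal N)$ bound quoted in Section 3 suffices. Otherwise set

$$J=\lfloor\tfrac14\log_2S\rfloor,\qquad \ell=\frac{256\Delta}{2^J\varepsilon},\qquad \Phi(x)=\frac{128}{\ell\varepsilon}F(\ell x),\qquad \Lambda=128\gamma.$$

Then Φ is Λ-Lipschitz and has gap at most $2^{J-1}$. Each trial from Lemma 10 costs $O(1+m+2^{-J}\mathcal N)=O(2^{-J}\mathcal N)$.

*Tests.* Every test averages $\lceil(1+m)\sqrt S\rceil$ fresh observations. To estimate $\nabla F(x)$, use $g(x;\xi)$. To estimate $F(y)-F(x)$, use $\langle g(x+\upsilon(y-x);\xi),y-x\rangle$ with independent υ uniform on $[0,1]$. Both observations are unbiased, and $\mathbb E\|g\|^2\le G^2+\sigma^2\le(1+m)G^2$.

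Call a test accurate if its error is at most $\alpha\varepsilon/128$ in the first case, or at most $\alpha\varepsilon\|y-x\|/128$ in the second. By Chebyshev's inequality, the conditional probability of an inaccurate test is at most $C\gamma^4J/\sqrt S$. An accurate difference test supplies the estimate required in Section C.1.

*The Step subroutine.* In the original coordinates, repeat trials from the given point until one of the following occurs.

- The estimated gradient at $\tilde x$ has norm at most $3\varepsilon/8$. Halt and output $\tilde x$.
- The estimated decrease is at least $3\ell\varepsilon/64$. Return $y$.

With accurate tests, any trial satisfying (18) ends the Step call. A halting output has gradient norm at most $\varepsilon/2$. A returned point decreases $F$ by at least $\ell\varepsilon/32$, which gives (15).

*The complete algorithm.* Run $\mathrm{Descend}_J(0)$ with a cap of $8n_*$ trials. Output $0$ if the run ends without a halting Step call.

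There are $O(2^J)$ tests. Since $\gamma^2\le\log S$, they are all accurate except with probability $O((\log S)^3S^{-1/4})$. Each trial satisfies (18) with conditional probability at least $3/8$. By binomial domination and Hoeffding's inequality, the probability of making $8n_*$ trials with fewer than $n_*$ satisfying (18) is at most $e^{-n_*}$. Here $n_*\ge2^{J/2}$.

For large $C_2$, these two failure probabilities sum to at most $1/(2\gamma)$. Outside them, Lemma 9 guarantees a halting output. Since every gradient has norm at most $G$,

$$\mathbb E\|\nabla F(x_{\rm out})\|\le\frac\varepsilon2+\frac G{2\gamma}=\varepsilon.$$

On every run, the number of evaluations is

$$O\big(n_*2^{-J}\mathcal N+2^J(1+m)\sqrt S\big)=O\big(\mathcal Ne^{-\sqrt J/(21\Lambda)}+\mathcal NS^{-1/4}\big).$$

This proves (19). Each sample is used at one point or at one preselected pair, so the same count bounds the rounds. No pairs are used when $H=\infty$.

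If $H=\infty$, then $S\ge Q$. If $\log(1+m)\le\gamma^2$, then $S\ge Q/(1+m)$ gives $\sqrt{\log S}/\gamma\ge\chi-1$. In either case, (19) proves Theorem 1(b). □
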